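\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Dc}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf The Cost of Covariance Drift in Dynamic Watermarking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic watermarking protects cyberphysical systems by checking sensor reports against a private excitation. Olfat et al.\ extended it to measurement noise whose covariance is unknown, lies in a polytope, and moves by at most $\xi$ per step. Their test absorbs this drift with a tolerance linear in $\xi$. We study what drift costs against arbitrary causal sensor attackers who may know the covariance. The cost is measured by a margin: how far outside the polytope the average noise covariance plus the second moment of an undetected attack can lie. There are two cases. Suppose first that two distinct matrices of the polytope are comparable in the semidefinite order. Then on every linear Gaussian plant, every scheme with $N$ samples and output power at most $M$ has margin at least of order $N^{-1/2}+\sqrt{\xi/M}$. We give a matching test for $M$ above a constant and for stable plants whose transfer matrix has full row rank on the unit circle. Suppose next that no two matrices are comparable. Then on these stable full-row-rank plants, a Laplace watermark limits undetected attack power to $N^{-1/2+o(1)}$, however fast the covariance moves.
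\end{abstract}

\section{INTRODUCTION}

Cyberphysical systems often rely on sensors whose accuracy depends on weather, temperature or orientation. A detector for sensor attacks must tolerate these changes, and an attacker can try to hide inside them. It is therefore important to know how much security is lost when the noise changes over time.

Dynamic watermarking adds a secret random signal to the control input and looks for its effect in the reported measurements \cite{mo,sk}. Most of its theory takes the noise distribution as known. Olfat et al.\ \cite{olfat} assume only that the measurement noise covariance stays in a known polytope and changes by at most $\xi$ per step. Their Lemma 5 places the covariance of the unattacked residual within $O(\xi)$ of the set of steady-state values, and their test enlarges that set by the same amount. They consider a parametric family of attacks and do not bound the size of the attacks that pass.

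We ask whether any watermark and test can turn this $O(\xi)$ tolerance into an $O(\xi)$ guarantee against arbitrary attacks. The answer depends on whether the polytope contains two distinct matrices with $\Sigma_-\preceq\Sigma_+$, as it does for a sensor that gets noisier in rain. If it does, then no scheme with bounded output power loses less than order $\sqrt\xi$, on any plant (Theorem \ref{thm:lower}). For stable plants of full row rank on the unit circle we complete the picture. The order $\sqrt\xi$ is attained (Theorem \ref{thm:upper}). If the polytope has no such pair, then undetected attack power tends to zero at a rate that does not involve $\xi$ (Theorem \ref{thm:free}). On these plants, the optimal long-run margin is thus never of order $\xi$.

\subsection{Zero-Power Guarantees}

Satchidanandan and Kumar \cite{sk} proved, for several classes of plants with known noise, that every attack passing their tests has zero average power. They later studied watermark design for known non-Gaussian noise \cite{sk2}. Hespanhol et al.\ treated general LTI plants under parametric attacks \cite{hes} and gave finite-sample tests \cite{hes2}. Porter et al.\ \cite{porter} allowed time variation that is known to the defender. Bai et al.\ \cite{bai} bounded the damage of stealthy attacks through relative entropy, again for a known model. To our knowledge, no earlier work gives a lower bound in terms of the drift rate, or a zero-power guarantee against arbitrary attacks when the covariance follows an unknown path.

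\subsection{Relevance of Drift to Watermarking}

An attacker can conceal extra energy by cancelling part of the true noise. With a fixed covariance, this also cancels a proportional part of the watermark, which the defender notices. With a drifting covariance, the constant of proportionality changes over time. The attacker can attenuate the measurement while the noise is large and amplify it while the noise is small, so that the two effects on the watermark offset each other. Over the $1/\xi$ steps that the covariance needs to move, the empirical watermark correlation fluctuates by about $\sqrt\xi$. We show that a gain of this size can be hidden exactly inside those fluctuations.

Several ingredients come from elsewhere. Sign changes that preserve a Gaussian law are used in the attacks of \cite{guo}. An informed agent whose actions look like noise on average appears in Kyle's model of insider trading \cite{kyle}. Bumps with random signs are standard in nonparametric testing \cite{ingster}, and the $N^{-1/2}$ term is the usual square-root law \cite{bash}. Our first test builds on the idea in \cite{sk} of conditioning on what the attacker sees. Our second test reweights the data so that the watermark acts as a flat prior, in the spirit of Pitman's treatment of location parameters \cite{pitman}.

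\subsection{Outline}

Sect.\ \ref{sec:prelim} gives the models and defines the margin. Sect.\ \ref{sec:comp} proves the lower bound and its matching test, and Sect.\ \ref{sec:incomp} treats polytopes with no comparable pair. Sect.\ \ref{sec:ex} works through examples.

\section{Preliminaries}
\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of a sample, and $\|\cdot\|$ for the Euclidean norm of a stacked sequence or the spectral norm of a matrix. For sequences on $0\le n<N$, let $[a,b]=\frac1N\sum_na_nb_n\T$. Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on the plant, the polytope and the level $\delta$ defined below. The horizon $N$ is always assumed to exceed such a constant. A random term whose $L^2$ norm is $O(a)$ is written $O_2(a)$.

\subsection{LTI System Model}

The plant is
\begin{equation}
\begin{aligned}
x_{n+1}&=Ax_n+Bu_n+w_n,\qquad x_0=0,\\
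y_n&=Cx_n+z_n+v_n\in\R^m,
\end{aligned}
\end{equation}
where $v_n$ is the attack. The noises $w_n\sim\mathcal N(0,\Sigma_W)$ and $z_n\sim\mathcal N(0,\Sigma_n)$ are all independent. The defender knows $A,B,C,\Sigma_W$, a number $\xi\in[0,1]$, and a polytope $\Omega$ of positive definite matrices (called $\Omega^Z$ in \cite{olfat}). A deterministic path $(\Sigma_n)$ is \emph{admissible} if
\begin{equation}
\Sigma_n\in\Omega\quad\text{and}\quad\|\Sigma_n-\Sigma_{n-1}\|\le\xi
\end{equation}
for all $n$. Its average is $\bar\Sigma=\frac1N\sum_n\Sigma_n\in\Omega$. A \emph{comparable pair} consists of distinct $\Sigma_-,\Sigma_+\in\Omega$ with $\Sigma_-\preceq\Sigma_+$.

\subsection{Attack Model}

As in \cite{sk}, the attack $v_n$ is any measurable function of the true measurements $(Cx_k+z_k)_{k\le n}$ and of an independent random seed. The function may depend on the covariance path and on the defender's design. The attacker does not observe the input or the noises separately. Some restriction of this kind is needed, since an attacker who saw $z_n$ could replace it by an independent copy. We write $V=[v,v]$, so that $\tr V$ is the attack power.

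\subsection{Dynamic Watermarking and Its Margin}

A \emph{scheme} chooses $u_n$ from $y_0,\dots,y_n$ and a private random seed. After $N$ steps it accepts or rejects, using the same information. This covers adaptive, nonlinear and non-Gaussian watermarks. The scheme has \emph{power at most $M$} if $\frac1N\sum_n\E|y_n|^2\le M$ for every admissible path when $v\equiv0$.

Fix $\delta\in(0,\frac14]$. A scheme has \emph{margin} $\varepsilon$ if, for every admissible path,
\begin{align}
&\Prob(\text{reject})\le\delta\quad\text{when }v\equiv0,\label{eq:fa}\\
&\Prob\big(\text{accept and }\dist(\bar\Sigma+V,\Omega)>\varepsilon\big)\le\delta\label{eq:miss}
\end{align}
where (\ref{eq:miss}) must hold for every attack. Thus acceptance certifies that $\bar\Sigma+V\in\Omega\oplus\{E:-\varepsilon I\preceq E\preceq\varepsilon I\}$. Up to $\varepsilon$, the attack is no larger than extra sensor noise that $\Omega$ already allows. Such extra noise cannot be detected. When $\Omega$ is a single point, the certificate is the familiar $\|V\|\le\varepsilon$.

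The lower bound applies to all plants and schemes. The upper bounds use
\begin{equation}
u_n=\kappa_n(y_0,\dots,y_n)+e_n,\label{eq:u}
\end{equation}
where $\kappa$ is any deterministic controller and $e_n$ is an i.i.d.\ watermark. They also use the following assumption.

\begin{assumption}
\label{as}
$A$ is Schur stable, and $G(z)=C(zI-A)^{-1}B$ has full row rank for $|z|=1$.
\end{assumption}

Let $G_k=CA^{k-1}B$ for $k\ge1$ and $G_k=0$ otherwise. Under Assumption \ref{as}, the right inverse $G^*(GG^*)^{-1}=\sum_{k\in\mathbb Z}R_kz^{-k}$ is rational with no pole on the unit circle. So the $R_k$ are real, and for some $\lambda\in(0,1)$ and all $k\in\mathbb Z$,
\begin{equation}
\textstyle\sum_{i}G_{k-i}R_i=\mathbf 1_{k=0}I,\quad\|A^{|k|}\|+\|R_k\|\lesssim\lambda^{2|k|}.\label{eq:inv}
\end{equation}
Let $o_n=\sum_{i=0}^{n-1}CA^{n-1-i}w_i$ and $\nu_n=o_n+z_n$. The defender can compute the residual
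\begin{equation}
\textstyle r_n=y_n-\sum_{i=0}^{n-1}G_{n-i}u_i=\nu_n+v_n.
\end{equation}

\begin{lemma}
\label{lem:s}
Let $s_n=\sum_{i=0}^{n-1}G_{n-i}e_i+\nu_n$. Under (\ref{eq:u}), $v_n$ is a function of $s_0,\dots,s_n$ and the attacker's seed.
\end{lemma}

\begin{proof}
We have $Cx_n+z_n=s_n+\sum_{i<n}G_{n-i}\kappa_i(y_0,\dots,y_i)$. By induction, $Cx_n+z_n$, $v_n$ and $y_n$ are all such functions.
\end{proof}

\section{Drift-Robust Dynamic Watermarking}

We first consider polytopes that contain a comparable pair, and then those that do not.

\subsection{Comparable Noise Covariances}
\label{sec:comp}

We begin with the attack. Fix any plant, any scheme of power at most $M$, and $\xi>0$. Suppose that $\Sigma_c\pm X\in\Omega$ and $\Sigma_+\in\Omega$, and that a vector $b$ satisfies
\begin{equation}
a:=Xb\ne0,\qquad\Sigma_c\pm X\preceq\Sigma':=\Sigma_+-aa\T.\label{eq:config}
\end{equation}
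Constants in the next two lemmas may also depend on these data. Note that $M\ge\tr\Sigma_+\gtrsim1$.

Let $\ell=\lceil\max(1,\|X\|)/\xi\rceil$, and cut time into $J=\lfloor N/2\ell\rfloor$ blocks of length $2\ell$. At position $i=0,\dots,2\ell-1$ of a block, put $\beta_n=\min(i,2\ell-i)/\ell$. Draw i.i.d.\ $g_n\sim\mathcal N(0,1)$, and for $n$ in block $j$ set
\begin{equation}
\textstyle Z_j=\sum_{k\in\text{block }j}\beta_kg_k,\qquad t_n=\beta_n\sign Z_j.
\end{equation}
After the last block set $t_n=0$. The true covariance is $\Sigma_n=\Sigma_c-t_nX$. This path is admissible for every $g$, because $|t_n|\le1$ and $|t_n-t_{n-1}|\le1/\ell$.

Let $\Theta=100|b|\sqrt M$. Given $g$, the attacker draws independent $\eta_n\sim\mathcal N(0,\Sigma'-\Sigma_n)$ and independent $\theta_n$ uniform on $[-\Theta,\Theta]$. It then plays
\begin{equation}
\begin{aligned}
y_n'&=Cx_n+z_n+\eta_n,\\
\chi_n&=\sign(b\T y_n'-\theta_n),\\
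v_n&=\eta_n+g_n\chi_na.
\end{aligned}\label{eq:attack}
\end{equation}
For each fixed $g$ this is an attack in the sense of Sect.\ \ref{sec:prelim}. In the next two lemmas, probabilities include the draw of $g$.

\begin{lemma}
\label{lem:stealth}
Under (\ref{eq:attack}), the defender's seed and $(y_n)$ have exactly the joint law they have with no attack and $\Sigma_n\equiv\Sigma_+$.
\end{lemma}

\begin{proof}
Given $g$, the vectors $z_n'=z_n+\eta_n$ are i.i.d.\ $\mathcal N(0,\Sigma')$. Hence $g$, $z'$, $w$, $\theta$ and the defender's seed are independent. Let $\mathcal H_n$ be generated by $g_0,\dots,g_{n-1}$, that seed, and the entire sequences $z',w,\theta$. Since
\[
y_n=Cx_n+z_n'+g_n\chi_na,
\]
induction shows that $x_n$, $y_n'$ and $\chi_n$ are $\mathcal H_n$-measurable. So $g_n\chi_n$ is standard normal and independent of $\mathcal H_n$. The vectors $z_n'+g_n\chi_na$ are therefore i.i.d.\ $\mathcal N(0,\Sigma_+)$, independently of $w$ and the seed.
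\end{proof}

\begin{lemma}
\label{lem:gain}
Suppose $N\xi$ exceeds a large enough constant. Under (\ref{eq:attack}),
\begin{equation}
\bar\Sigma+V=\Sigma_++\gamma aa\T+O_2(N^{-1/2}),\label{eq:gain}
\end{equation}
where $\gamma\gtrsim\sqrt{\xi/M}$ with probability at least $0.8$.
\end{lemma}

\begin{proof}
Conditioning on $g$ gives $[\eta,\eta]=\Sigma'-\bar\Sigma+O_2(N^{-1/2})$. Also $\frac1N\sum_ng_n^2=1+O_2(N^{-1/2})$. With $\zeta=\frac1N\sum_ng_n\chi_n\eta_n$, this yields
\begin{equation}
\bar\Sigma+V=\Sigma_++a\zeta\T+\zeta a\T+O_2(N^{-1/2}).\label{eq:cross}
\end{equation}

Let $\mathcal K_n$ be generated by the defender's seed, the entire sequences $g,w$, and $(z_k,\eta_k,\theta_k)_{k<n}$. Let $p_n=\Prob(|b\T y_n'|\ge\Theta\mid\mathcal K_n)$. Given $\mathcal K_n$ we have $y_n'\sim\mathcal N(Cx_n,\Sigma')$. So $p_n$ is a fixed function of $x_n$, and it is also $\mathcal H_n$-measurable. The average of $\chi_n$ over $\theta_n$ is $b\T y_n'/\Theta$ clipped to $[-1,1]$. Gaussian integration by parts now gives
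\begin{align*}
\E[\chi_n\eta_n\mid\mathcal K_n]&=\tfrac{1-p_n}{\Theta}(\Sigma'-\Sigma_n)b\\
&=\tfrac{1-p_n}{\Theta}\big((\Sigma'-\Sigma_c)b+t_na\big).
\end{align*}
Replacing $\chi_n\eta_n$ by this conditional mean changes $\zeta$ by an average of $\mathcal K$-martingale differences, which is $O_2(N^{-1/2})$. The terms $g_n(1-p_n)$ are $\mathcal H$-martingale differences, so their average is $O_2(N^{-1/2})$ as well. Since $\Theta\gtrsim1$, (\ref{eq:cross}) becomes (\ref{eq:gain}) with
\[
\gamma=\frac2{N\Theta}\sum_nt_ng_n(1-p_n)\ge\frac2{N\Theta}\sum_{j=1}^J\big(|Z_j|-|Z_j'|\big),
\]
where $Z_j'=\sum_{n\in\text{block }j}\beta_ng_np_n$.

The $Z_j$ are i.i.d.\ centered Gaussians with variance $(2\ell^2+1)/3\ell$, so $\E|Z_j|\ge0.65\sqrt\ell$. Once $J$ exceeds an absolute constant, $\sum_j|Z_j|\ge\frac25J\sqrt\ell$ with probability at least $0.9$.

By Lemma \ref{lem:stealth} and its proof, $\sum_n\E|y_n'|^2\le\sum_n\E|y_n|^2\le NM$. Hence $\sum_n\E p_n\le10^{-4}N$. The terms of $Z_j'$ are $\mathcal H$-martingale differences, and $N\le4\ell J$. Therefore
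\[
\textstyle\E\sum_j|Z_j'|\le\big(J\sum_n\E p_n^2\big)^{1/2}\le J\sqrt\ell/50.
\]
By Markov's inequality, $\sum_j|Z_j'|\le\frac15J\sqrt\ell$ with probability at least $0.9$. On both events, $\gamma\ge1/(10\Theta\sqrt\ell)\gtrsim\sqrt{\xi/M}$.
\end{proof}

\begin{theorem}
\label{thm:lower}
For every plant, every scheme with margin $\varepsilon$ has $\varepsilon\gtrsim N^{-1/2}$. If $\Omega$ contains a comparable pair and the scheme has power at most $M$, then
\begin{equation}
\varepsilon\gtrsim N^{-1/2}+\sqrt{\xi/M}.\label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
For the first claim, let the path be constant at a maximizer $\Sigma^*$ of the trace over $\Omega$. Let $v_n$ be i.i.d.\ $\mathcal N(0,cN^{-1/2}I)$. The relative entropy of the sequence $z+v$ with respect to $z$ is at most $mc^2/(4\lambda_{\min}(\Sigma^*)^2)$. For a small constant $c$, Pinsker's inequality and (\ref{eq:fa}) show that the scheme accepts with probability at least $0.65$. With probability at least $0.9$,
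\[
\dist(\Sigma^*+V,\Omega)\ge\tr V/m\ge cN^{-1/2}/2.
\]
Both events occur with probability greater than $\delta$, so $\varepsilon\ge cN^{-1/2}/2$.

This also proves (\ref{eq:lower}) when $N\xi$ is bounded, so assume that Lemma \ref{lem:gain} applies. Take a comparable pair, and move $\Sigma_+$ away from $\Sigma_-$ along their line as far as $\Omega$ allows. Let $D=\Sigma_+-\Sigma_-\succeq0$. Some linear inequality defining $\Omega$ blocks further motion. That is, there is a symmetric $F$ with
\[
\tr(FD)>0,\qquad\tr(F\Sigma)\le\tr(F\Sigma_+)\ \text{ for all }\Sigma\in\Omega.
\]
Write $D/2=\sum_ia_ia_i\T$ and choose $a=a_i$ with $a\T Fa>0$. Put $X=D/4$ and $\Sigma_c=\Sigma_-+X$. Then $a$ is in the range of $X$, and (\ref{eq:config}) holds.

Averaging (\ref{eq:miss}) over $g$ shows that it also holds for the random path. By Lemma \ref{lem:stealth} and (\ref{eq:fa}), the scheme accepts with probability at least $1-\delta$. So $\dist(\bar\Sigma+V,\Omega)\le\varepsilon$ with probability at least $1-2\delta\ge\frac12$. By Lemma \ref{lem:gain}, with probability at least $0.7$,
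\[
\tr\big(F(\bar\Sigma+V-\Sigma_+)\big)\ge c_1\sqrt{\xi/M}-c_2N^{-1/2}
\]
for constants $c_1,c_2>0$. The two events intersect, and on the first the left side is at most $m\|F\|\varepsilon$. Hence $\sqrt{\xi/M}\lesssim\varepsilon+N^{-1/2}\lesssim\varepsilon$.
\end{proof}

\begin{remark}
The attacker does not need to control or foresee the covariance. The signs of the $Z_j$ are independent fair coins, which may be tossed by nature. The attacker reads a block's sign from $\Sigma_n$ at the first step with $\beta_n>0$, and then draws the remaining $g_n$ of that block from their conditional law.
\end{remark}

We now give a matching test. Let Assumption \ref{as} hold, and use (\ref{eq:u}) with $e_n\sim\mathcal N(0,\sigma^2I)$. Define the $N\times N$ block matrices $\Gc=(G_{n-i})_{n,i}$ and $\mathcal R=(R_{i-n})_{i,n}$. Let $\Phi_o=\Cov(o)$, $\mathbf\Sigma=\mathrm{blkdiag}(\Sigma_n)$ and $\Phi=\Cov(\nu)=\Phi_o+\mathbf\Sigma$. These matrices and $\Phi^{-1}$ all have norm $O(1)$. The defender computes the filtered watermark $f=\sigma^{-2}\mathcal R\T e$ and the statistics
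\begin{align*}
S&=[r,r]-[r,\Phi_of]-[\Phi_of,r]-\E[o,o],\\
Q_n&=(1-\xi)Q_{n-1}+r_nf_n\T,\qquad Q_{-1}=0,\\
U&=\textstyle\frac1N\big(\|Q_{N-1}\|+\xi\sum_n\|Q_n\|\big).
\end{align*}
Thus $Q_n$ tracks the watermark correlation over roughly the last $1/\xi$ steps. Put
\[
\varepsilon_0=(1+\sigma^{-1})N^{-1/2}+\sigma^{-1}\sqrt\xi.
\]
For a constant $\tau$, the test accepts if and only if
\begin{equation}\tag{T1}\label{eq:T1}
\|r\|^2\le\tau N,\quad\dist(S,\Omega)\le\tau\varepsilon_0,\quad U\le\tau\varepsilon_0.
\end{equation}
We use one elementary bound repeatedly. If a stacked sequence $a$ is centered Gaussian and $b$ is independent of it, then conditioning on $b$ gives
\begin{equation}
\textstyle\E\big\|\sum_na_nb_n\T\big\|^2\le m\,\|\Cov(a)\|\;\E\|b\|^2.\label{eq:basic}
\end{equation}

\begin{lemma}
\label{lem:h}
Let $h=\nu-\Phi f$. For every attack and every constant $\tau$, we have $[v,h]\,\mathbf 1\{\|v\|^2\le4\tau N\}=O_2(\varepsilon_0)$.
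\end{lemma}

\begin{proof}
By (\ref{eq:inv}), $\Gc\mathcal R=I-\mathcal E$, where the block $\mathcal E_{kn}=\sum_{i<0}G_{k-i}R_{i-n}$ is $O(\lambda^{k+n})$. Since $s=\Gc e+\nu$,
\[
\Cov(s,h)=\Phi-\Gc\mathcal R\Phi=\mathcal E\Phi,
\]
which has Frobenius norm $O(1)$. Since $\Cov(s)\succeq\Phi$, the vector $h'=\E[h\mid s]$ has $\E\|h'\|^2=O(1)$. When $\|v\|^2\le4\tau N$, Cauchy--Schwarz gives $\|[v,h']\|\lesssim\|h'\|N^{-1/2}$.

The remainder $h-h'$ is Gaussian, and its covariance has norm $O(1+\sigma^{-2})$. It is independent of $s$ and the attacker's seed, and hence of $v$ by Lemma \ref{lem:s}. Apply (\ref{eq:basic}) to $h-h'$ and $v\mathbf 1\{\|v\|^2\le4\tau N\}$.
\end{proof}

\begin{theorem}
\label{thm:upper}
Let Assumption \ref{as} hold. For every $\Omega$ there is a constant $\tau$ such that, for every controller $\kappa$, every $\sigma>0$ and every $\xi\in[0,1]$, test (\ref{eq:T1}) has margin $O(\varepsilon_0)$.
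\end{theorem}

\begin{proof}
Let $S^\circ,Q_n^\circ,U^\circ$ be the statistics computed with $\nu$ in place of $r$. Each entry of $[\nu,\nu]$ is a Gaussian quadratic form with variance at most $2\|\Phi\|^2/N$. The sequence $f$ is independent of $\nu$ and has $\E|f_n|^2\lesssim\sigma^{-2}$. So (\ref{eq:basic}) gives
\begin{equation}
S^\circ=\bar\Sigma+O_2(\varepsilon_0),\qquad[\nu,\mathbf\Sigma f]=O_2(\varepsilon_0),\label{eq:honest}
\end{equation}
and $\E\|Q_n^\circ\|^2\lesssim\sigma^{-2}\min(N,1/\xi)$. Hence $\E U^\circ\lesssim\varepsilon_0$. Also $\E\|\nu\|^2\lesssim N$. Choose $\tau$ so that $\nu$ satisfies all three conditions of (\ref{eq:T1}) with probability at least $1-\delta/2$. This proves (\ref{eq:fa}).

Under attack, $r=\nu+v$ and $\nu-\Phi_of=h+\mathbf\Sigma f$. Therefore
\begin{equation}
\begin{aligned}
S&=S^\circ+V+Y+Y\T,\\
Y&=[v,h]+[r,\mathbf\Sigma f]-[\nu,\mathbf\Sigma f].
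\end{aligned}\label{eq:Y}
\end{equation}
Summation by parts gives
\begin{multline*}
N[r,\mathbf\Sigma f]=Q_{N-1}\Sigma_{N-1}\\
\textstyle+\sum_{n\le N-2}Q_n\big(\Sigma_n-(1-\xi)\Sigma_{n+1}\big).
\end{multline*}
Each bracket is $O(\xi)$, so $\|[r,\mathbf\Sigma f]\|\lesssim U$.

Suppose the test accepts and $\|\nu\|^2\le\tau N$. Then $\|v\|^2\le4\tau N$ and $U\le\tau\varepsilon_0$. Apply Markov's inequality to Lemma \ref{lem:h} and (\ref{eq:honest}). Outside a further event of probability $\delta/2$, (\ref{eq:Y}) then gives $\|S-\bar\Sigma-V\|\lesssim\varepsilon_0$. Since $\dist(S,\Omega)\le\tau\varepsilon_0$, this proves (\ref{eq:miss}).
\end{proof}

\begin{remark}
If $v$ is independent of $(e,w,z)$, then (\ref{eq:basic}) bounds $Y=[v,\nu-\Phi_of]$ directly. The condition on $U$ and the term $\sigma^{-1}\sqrt\xi$ in $\varepsilon_0$ can then be dropped. This includes the attacks of \cite{olfat} with gain parameter $\alpha=0$. The $\sqrt\xi$ loss thus comes from attackers who react to the measurements. It does not contradict Lemma 5 of \cite{olfat}, which concerns unattacked residuals.
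\end{remark}

\subsection{Incomparable Noise Covariances}
\label{sec:incomp}

In this subsection Assumption \ref{as} holds, $\Omega$ has no comparable pair, and $(\Sigma_n)$ is \emph{any} sequence in $\Omega$. We use (\ref{eq:u}) with a Laplace watermark, whose coordinates are i.i.d.\ with density proportional to $\exp(-|x|/\sigma)$. Here $\sigma>0$ is arbitrary, and constants may depend on it.

\begin{lemma}
\label{lem:H}
There is $H\succ0$ such that $\tr(H\Sigma)$ is constant on $\Omega$.
\end{lemma}

\begin{proof}
Every element of $\mathrm{span}(\Omega-\Omega)$ is a positive multiple of a difference of two points of $\Omega$. So this subspace misses the compact convex set $\{D\succeq0:\tr D=1\}$. Strict separation gives $H$.
\end{proof}

The defender therefore knows the function
\[
q_n(x)=x\T Hx-\E\,\nu_n\T H\nu_n.
\]
The obstacle to using $q_n(r_n)$ is the cross term $2v_n\T H\nu_n$. Its mean need not vanish, because the attacker can partly infer $\nu_n$ from the measurements. That inference relies on the shape of the watermark density, and we will cancel the shape with a weight. The next lemma supplies the few directions in which this must be done.

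For an input window $d=(d_i)_{-L\le i<0}$, define the output window $(\Gc_Ld)_k=\sum_{i=-L}^{-1}G_{k-i}d_i$, for $-L\le k\le0$. Let $\Fc_t$ be generated by the attacker's seed and $(e_i,w_i,z_i)_{i<t}$.

\begin{lemma}
\label{lem:Lambda}
There is a constant $k_0$ with the following property. For all large $L$ there are a linear space $\Dc$ of input windows and a linear map $\Lambda$ from output windows to $\Dc$, depending only on the plant and $L$, such that:
\begin{enumerate}
\item[(i)] $\Lambda\Gc_Ld=d$ for all $d\in\Dc$;
\item[(ii)] $\|\Lambda r\|_1\lesssim\max_{-k_0\le k\le0}|r_k|$;
\item[(iii)] for $n\ge L$ and $|b|=1$, the output window with entries $\Cov(\nu_{n+k},b\T\nu_n\mid\Fc_{n-L})$ is within Euclidean distance $O(\lambda^L)$ of $\Gc_L\Dc$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P=\sum_{j\ge0}A^j\Sigma_W(A\T)^j$. Let $\mathcal U$ be the space of sequences
\[
\psi_k=CP(A\T)^{|k|}C\T b+\mathbf 1_{k=0}\,a,\qquad k\le0,
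\]
with $a,b\in\R^m$. It has finite dimension, so $|\psi_k|\lesssim\lambda^{2|k|}\|\psi\|$ on $\mathcal U$. For the same reason there are $k_0$ and a linear map $\Pi$ into $\mathcal U$ that reads only the entries $-k_0\le k\le0$ and reproduces every $\psi\in\mathcal U$.

For $\psi\in\mathcal U$ put $d_i=\sum_{k\le0}R_{i-k}\psi_k$. By (\ref{eq:inv}), $|d_i|\lesssim\lambda^{|i|}\|\psi\|$ and $\sum_{i<0}G_{k-i}d_i=\psi_k$ for $k\le0$. Let $\mathcal T\psi$ be the restriction of $d$ to $-L\le i<0$. Discarding the terms $i<-L$ costs
\begin{equation}
\big\|\Gc_L\mathcal T\psi-(\psi_k)_{-L\le k\le0}\big\|\lesssim\lambda^L\|\psi\|.\label{eq:trunc}
\end{equation}
Hence $\Pi\Gc_L\mathcal T=I+O(\lambda^L)$ on $\mathcal U$. For large $L$, set $\Dc=\mathcal T\mathcal U$ and $\Lambda=\mathcal T(\Pi\Gc_L\mathcal T)^{-1}\Pi$. Then (i) and (ii) hold.

The covariance in (iii) equals
\[
CP(A\T)^{|k|}C\T b+\mathbf 1_{k=0}\Sigma_nb-CA^{L+k}P(A\T)^LC\T b.
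\]
The first two terms form an element of $\mathcal U$ with norm $O(1)$. The last has norm $O(\lambda^L)$ over the window. So (iii) follows from (\ref{eq:trunc}).
\end{proof}

Take $L=\lceil\log N/\log(1/\lambda)\rceil$. For $n\ge L$, write $\mathbf e=(e_{n-L},\dots,e_{n-1})$ and $\mathbf r=(r_{n-L},\dots,r_n)$, and let $\pi$ be the density of $\mathbf e$. Define
\begin{equation}
\omega_n=\frac{\pi(\mathbf e+\Lambda\mathbf r)}{\pi(\mathbf e)},\qquad W=\frac1N\sum_{n=L}^{N-1}\omega_nq_n(r_n).
\end{equation}
By (ii) and the form of the Laplace density,
\begin{equation}
|\log\omega_n|\lesssim\max_{n-k_0\le k\le n}|r_k|.\label{eq:omega}
\end{equation}
Let $\rho=\tau_1\sqrt{\log N}$, with a constant $\tau_1\ge1$ such that $\Prob(\max_n|\nu_n|>\rho)\le\delta/2$ for every path. For a second constant $\tau_2$, the test accepts if and only if
\begin{equation}\tag{T2}\label{eq:T2}
\max_n|r_n|\le\rho,\qquad W\le\exp(\tau_2\rho)N^{-1/2}.
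\end{equation}

\begin{lemma}
\label{lem:flat}
Let each $v_n$ be a function of $s_0,\dots,s_n$ and the attacker's seed, with $|v_n|\le2\rho$, and let $r=\nu+v$. Then
\[
\E\Big|W-\frac1N\sum_{n=L}^{N-1}\omega_nv_n\T Hv_n\Big|\le\exp(O(\rho))N^{-1/2}.
\]
\end{lemma}

\begin{proof}
The difference equals $\frac1N\sum_{n\ge L}\Delta_n$, where
\[
\Delta_n=\omega_n\big(q_n(\nu_n)+2v_n\T H\nu_n\big).
\]
By (\ref{eq:omega}) and Gaussian moment bounds, $\omega_n$ and $\Delta_n$ have $L^2$ norm at most $\exp(O(\rho))$. Fix $n$, and put $\Fc=\Fc_{n-L}$ and $\boldsymbol\nu=(\nu_{n-L},\dots,\nu_n)$. Given $\Fc$, the pair $(\mathbf e,\boldsymbol\nu)$ has density $\pi(\mathbf e)\varphi(\boldsymbol\nu)$. Here $\varphi$ is Gaussian with a deterministic covariance $\Psi$, and $\|\Psi^{-1}\|=O(1)$ because the matrices in $\Omega$ are uniformly positive definite.

We first show that the coset $\boldsymbol\nu+\Gc_L\Dc$ says almost nothing about $\nu_n$. Given $\Fc$ and this coset, $\nu_n$ is Gaussian with a deterministic covariance. Its conditional mean $\mu$ is a centered Gaussian vector. By the law of total variance, the conditional law of $\nu_n$ is
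\begin{equation}
\mathcal N\big(\mu,\ \Cov(\nu_n)-\E\mu\mu\T\big).\label{eq:law}
\end{equation}
For $|b|=1$, Gaussian regression gives a deterministic vector $c$ orthogonal to $\Gc_L\Dc$ such that
\begin{align*}
b\T\mu&=b\T\E[\nu_n\mid\Fc]+c\T\big(\boldsymbol\nu-\E[\boldsymbol\nu\mid\Fc]\big),\\
c\T\Psi c&=c\T\Cov(\boldsymbol\nu,b\T\nu_n\mid\Fc).
\end{align*}
By (iii), $c\T\Psi c\lesssim\lambda^L\|c\|\lesssim\lambda^L(c\T\Psi c)^{1/2}$. Also $\E[\nu_n\mid\Fc]=O_2(\lambda^L)$ by stability. Hence $\mu=O_2(\lambda^L)=O_2(1/N)$.

Next consider the shifts
\begin{equation}
(\mathbf e,\boldsymbol\nu)\mapsto(\mathbf e-d,\ \boldsymbol\nu+\Gc_Ld),\qquad d\in\Dc.\label{eq:shift}
\end{equation}
They leave $s_0,\dots,s_n$ unchanged, and hence also $v_0,\dots,v_n$. So they move $\mathbf r$ by $\Gc_Ld$, and by (i) they leave $\mathbf e+\Lambda\mathbf r$ unchanged.

Let $\mathcal O$ be generated by $\Fc$ and the orbit of $(\mathbf e,\boldsymbol\nu)$ under (\ref{eq:shift}). Both $v_n$ and $\mu$ are $\mathcal O$-measurable. The orbit is an affine space, on which the conditional density given $\mathcal O$ is proportional to $\pi(\mathbf e)\varphi(\boldsymbol\nu)$. The numerator of $\omega_n$ is constant on the orbit. Multiplying the density by $\omega_n$ therefore makes it proportional to $\varphi(\boldsymbol\nu)$ alone. By (i), $\Gc_L$ is injective on $\Dc$, so the orbit projects bijectively onto $\boldsymbol\nu+\Gc_L\Dc$. The reweighted law of $\nu_n$ is thus exactly (\ref{eq:law}), and
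\begin{multline*}
\E[\Delta_n\mid\mathcal O]=\E[\omega_n\mid\mathcal O]\\
\times\big(\mu\T H\mu-\E\,\mu\T H\mu+2v_n\T H\mu\big).
\end{multline*}
By Cauchy--Schwarz, $\E\big|\E[\Delta_n\mid\Fc_{n-L}]\big|\le\exp(O(\rho))/N$.

Finally, $\Delta_n$ is $\Fc_{n+1}$-measurable. Within each residue class of $n$ modulo $L+1$, the terms $\Delta_n-\E[\Delta_n\mid\Fc_{n-L}]$ are martingale differences. Their sum over all $n$ has $L^2$ norm at most $(L+1)\exp(O(\rho))\sqrt N$. The factor $L+1=O(\rho^2)$ is absorbed in the exponential.
\end{proof}

\begin{theorem}
\label{thm:free}
Let Assumption \ref{as} hold, and let $\Omega$ have no comparable pair. For a Laplace watermark of any scale $\sigma>0$ there are constants $\tau_2,c$ such that the following holds for every controller $\kappa$ and every sequence $(\Sigma_n)$ in $\Omega$. Test (\ref{eq:T2}) satisfies (\ref{eq:fa}), and for every attack,
\[
\Prob\big(\text{accept and }\tr V>N^{-1/2}\exp(c\sqrt{\log N})\big)\le\delta.
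\]
\end{theorem}

\begin{proof}
By Markov's inequality, we can choose $\tau_2$ so that the difference in Lemma \ref{lem:flat} exceeds $\exp(\tau_2\rho)N^{-1/2}$ in absolute value with probability at most $\delta/2$. Taking $v\equiv0$ proves (\ref{eq:fa}).

For a general attack, Lemma \ref{lem:s} lets us apply Lemma \ref{lem:flat} to $\tilde v_n=v_n\mathbf 1\{|v_n|\le2\rho\}$. If the test accepts and $\max_n|\nu_n|\le\rho$, then $\tilde v=v$ and the two versions of every statistic agree. So outside an event of probability $\delta$, acceptance implies $\max_n|v_n|\le2\rho$ and
\[
\frac1N\sum_{n\ge L}\omega_nv_n\T Hv_n\le2\exp(\tau_2\rho)N^{-1/2}.
\]
On acceptance, (\ref{eq:omega}) gives $\omega_n\ge\exp(-O(\rho))$. The first $L$ samples add at most $4\rho^2L/N$ to $\tr V$. The claim follows because $H\succ0$.
\end{proof}

\begin{corollary}
\label{cor}
Let Assumption \ref{as} hold, and let $\varepsilon^*$ be the infimum of the margins of schemes with power at most $M$. There is a constant $M_0$ such that, uniformly in $M\ge M_0$ and $\xi\in[0,1]$,
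\[
\varepsilon^*\asymp N^{-1/2}+\sqrt{\xi/M}
\]
if $\Omega$ contains a comparable pair, and $\varepsilon^*=N^{-1/2+o(1)}$ otherwise.
\end{corollary}

\begin{proof}
The lower bounds are Theorem \ref{thm:lower}. With $\kappa=0$, either watermark gives power at most $c_0(1+\sigma^2)$ for a constant $c_0$ independent of $\sigma$. Put $M_0=2c_0$. In the first case use Theorem \ref{thm:upper} with $\sigma^2=M/M_0$. In the second use Theorem \ref{thm:free} with $\sigma=1$, and note that $\dist(\bar\Sigma+V,\Omega)\le\tr V$.
\end{proof}

\section{Examples}
\label{sec:ex}

The following examples are consequences of the results above, and involve no simulation.

\subsection{Comparable Covariances}

The vehicle study in \cite{olfat} uses a polytope whose vertices include $10^{-6}\,\mathrm{diag}(9,9,9)$ and $10^{-6}\,\mathrm{diag}(9,9,12)$. These are comparable, and Theorem \ref{thm:lower} needs no assumption on the plant. So at bounded output power, no redesign of the controller, watermark or test gives that vehicle a long-run margin of $O(\xi)$ as $\xi\to0$. Such a margin would require power at least of order $1/\xi$. The vehicle does not satisfy Assumption \ref{as}, and we claim no upper bound for it.

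The loss also appears in the worst-case attack power. Take $A=0$, $B=C=I_2$, $M\ge M_0$ and
\[
\Omega=\mathrm{conv}\{\mathrm{diag}(1,2),\ \mathrm{diag}(2,1),\ \mathrm{diag}(3,3)\}.
\]
Traces in $\Omega$ range from $3$ to $6$. Test (\ref{eq:T1}) therefore limits undetected power to $3+O(N^{-1/2}+\sqrt{\xi/M})$. Without drift, power $3$ is reached by adding white noise. Now use (\ref{eq:config}) with $\Sigma_c=\frac32I$, $X=\frac12\mathrm{diag}(1,-1)$, $\Sigma_+=3I$ and $b=(2,0)\T$. Then $\tr\bar\Sigma=3$, and (\ref{eq:gain}) gives $\tr V=3+\gamma+O_2(N^{-1/2})$. So for $N$ beyond a constant multiple of $M/\xi$, the best limit on undetected power that any scheme can guarantee exceeds $3$ by exactly the order $\sqrt{\xi/M}$.

\subsection{Incomparable Covariances}

On the same plant, consider a two-axis sensor with noise variances $1$ and $2$, mounted at an unknown and changing angle. Its covariance stays in
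\[
\Omega=\left\{\begin{bmatrix}\frac32+a&b\\b&\frac32-a\end{bmatrix}:|a|,|b|\le\tfrac12\right\}.
\]
Every matrix here has trace $3$, so no two are comparable. By Theorem \ref{thm:free}, undetected attack power is at most $N^{-1/2+o(1)}$. This holds even if the angle jumps at every step and is known only to the attacker.

\section{Conclusion}

We studied how far covariance-robust dynamic watermarking can be pushed against arbitrary causal sensor attackers who may know the noise covariance. When the polytope contains a comparable pair, drift forces a margin of order at least $\sqrt{\xi/M}$ on every plant. For stable plants of full row rank on the unit circle, with $M$ above a constant, this order is exact. On those plants, a polytope with no comparable pair admits a zero-power guarantee at any drift rate. We do not know whether the factor $\exp(c\sqrt{\log N})$ in Theorem \ref{thm:free} can be removed, or what rate a Gaussian watermark achieves in that setting. Matching upper bounds for unstable or underactuated plants also remain open.

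\end{document}
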